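# The Price of Constraint Satisfaction in Iterative Learning Control with Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under output constraints, iterative learning control must learn from trials that are themselves admissible. This paper bounds the number of such trials that a deterministic policy needs on an affine process with polytopic uncertainty and worst-case bounded noise. The target is the max-min cost, which a designer could guarantee if told the plant in advance. In units of the noise radius, let $\kappa$ be the model mismatch, $s$ the constraint margin of the initial input, and $\sigma\in(3,s]$ the final back-off and output tolerance. For the Euclidean norm, in the worst case over all dimensions, the number of trials is $\kappa^{\pi/\arccos(1/(s-2))}$ up to logarithmic factors. By contrast, $O(\kappa^2)$ trials suffice if there is no noise or if constraints may be violated while learning. The matching lower bound requires constraint satisfaction on a larger uncertainty set than performance. When the two sets coincide, the lower bound is proved with $s-1$ in place of $s-2$. For the maximum norm with $m$ outputs and $\sigma>12$, the worst-case number of trials lies between two powers of $\ln m$, both with exponents of order $\ln\kappa$.

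**Index Terms.** Iterative learning control, robust control, optimization algorithms, safe learning, fundamental limitations.

## I. Introduction

Iterative learning control (ILC) corrects a feedforward input using data from earlier executions of a task. Much of its appeal is that the number of trials need not grow with the length of the signals, as it would if a general plant had to be identified. With hard output constraints there is a conflict: informative trials must be large compared with the noise, while admissible trials must be small compared with the uncertainty.

Liao-McPherson, Balta, Rupenyan and Lygeros [1] obtain constraint satisfaction and input-to-state stability under noise and model mismatch. Their policy needs a monotonicity condition that limits the mismatch, and it tightens the constraints by the entire uncertainty set in every trial. They propose learning as a way to reduce this conservatism. This paper asks how many trials it takes to bring the tightening down to the scale of the noise.

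The reference adaptation of [2] enforces output bounds for a learning law that is already contractive. The scheme of [3] reduces the tightening by set-membership identification, with asymptotic guarantees for random noise of full support. Safe optimization [4] and safe identification [5] use a number of experiments that grows with the dimension. Without prior information, even solving a linear system from forward evaluations takes a number proportional to the dimension [6]. We know of no matching dimension-free bounds for constrained learning under worst-case noise.

Let $\kappa,s,\sigma$ be as in the abstract and put
$$p(s)=\frac{\pi}{\arccos\frac1{s-2}}>2 .$$
We prove three results for deterministic policies.

i) For the Euclidean norm and $3<\sigma\le s$, a policy that never violates the constraints reaches the max-min cost, to output tolerance $\sigma$, in $\kappa^{p(s)}(\ln\kappa)^{O(1)}$ trials. It needs no monotonicity condition. The bound does not depend on the signal dimensions or on the number of vertices of the uncertainty set.

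ii) No dimension-free bound has a smaller exponent if constraints can be required for more plants than performance. If both are required for the same plants, the optimal exponent lies in $[p(s+1),p(s)]$.

iii) For the maximum norm and $12<\sigma\le s$, a power of $\ln m$ trials suffices. Its exponent must grow like $\ln\kappa$, whereas the first power suffices if violations are allowed.

The planning step is Blackwell's halfspace condition [7], [8]. The Euclidean lower bound uses the power weights of Helson–Szegő theory [9], which give related exponents for conditional bases [10]. It hides them in a random chain, as is customary in oracle lower bounds [11]. A slowdown of gradient methods under relative errors is studied in [12].

*Notation:* $\|\cdot\|$ is the Euclidean or the maximum norm on $\mathbb R^m$, $\mathcal B$ is its unit ball, and $\|\cdot\|_*$ is its dual norm. The convex hull is $\mathrm{co}$, and $\mathcal Y\ominus t\mathcal B=\{y\mid y+t\mathcal B\subseteq\mathcal Y\}$.

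## II. Problem Setting

As in [1], trial $k=1,2,\dots$ produces
$$y_k=\theta(u_k)+d_k,\qquad \theta(u)=Gu+w,\qquad \|d_k\|\le1 .$$
The disturbances are otherwise arbitrary. Inputs lie in a compact convex set $\mathcal U\subset\mathbb R^n$, outputs must lie in a closed convex set $\mathcal Y\subseteq\mathbb R^m$, and the cost $J:\mathbb R^n\times\mathbb R^m\to\mathbb R$ is convex.

The constraints must hold for all plants in a known polytope $\Theta$. Performance is requested on $\Theta_0=\mathrm{co}\{\theta_1,\dots,\theta_N\}\subseteq\Theta$. One may take $\Theta_0=\Theta$, as in [1], or leave out faulty plants for which only constraint satisfaction matters.

**Assumption 1.** There are known numbers $\kappa\ge2$ and $s>3$ and a known input $u^0\in\mathcal U$ such that:

(i) $\|\theta(u)-\theta'(u)\|\le\kappa$ for all $u\in\mathcal U$ and $\theta,\theta'\in\Theta$;

(ii) $\theta(u^0)\in\mathcal Y\ominus s\mathcal B$ for all $\theta\in\Theta$.

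Fix $\sigma\in(3,s]$. The benchmark is
$$V=\sup_{\theta\in\Theta_0}\ \min\{J(u,\theta(u))\mid u\in\mathcal U,\ \theta(u)\in\mathcal Y\ominus\sigma\mathcal B\}.\tag{1}$$
The input in (1) is chosen after the plant, so the tightening is $\sigma$ however large $\kappa$ is. Note that $V$ is the largest of the known-plant optima, and an individual plant may have a smaller one.

A *policy* is a deterministic rule that chooses $u_k\in\mathcal U$ from the problem data and $y_1,\dots,y_{k-1}$. It is *safe* if $y_k\in\mathcal Y$ for all $k$, all $\theta\in\Theta$ and all disturbances. It *settles within $T$ trials* if, for every $\theta\in\Theta_0$ and every disturbance sequence, there are $u,v$ with
$$u_k=u\ \ \forall k\ge T,\qquad J(u,v)\le V,\qquad\|\theta(u)-v\|\le\sigma-1 .$$
Then $\|y_k-v\|\le\sigma$ for $k\ge T$. If $J$ is $L$-Lipschitz in the output, this gives $J(u_k,y_k)\le V+L\sigma$.

## III. ILC Policy Design

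### A. Planning

A *plan* $z=(u,v)$ consists of an input and an intended output. Its *residual* $r_\theta(z)=\theta(u)-v$ is affine in $z$. We drop the subscript for the true plant. Define the compact convex sets
$$\mathcal Z=\{z\in\mathcal U\times(\mathcal Y\ominus\sigma\mathcal B)\mid\|r_\theta(z)\|\le\kappa\ \ \forall\theta\in\Theta\},\qquad \mathcal Z_V=\{z\in\mathcal Z\mid J(z)\le V\}.$$
For a direction $e\in\mathbb R^m$, let $\mathcal P(e)$ be a solution of the convex program
$$\min_{z\in\mathcal Z}\ J(z)\quad\text{s.t.}\quad\langle e,r_{\theta_i}(z)\rangle\le0,\quad i=1,\dots,N.\tag{2}$$
The policies combine such plans so that their residuals cancel. They never need the value of $V$.

### B. Probing

The first trial uses $u^0$. From then on, let
$$\mathcal V=\{\theta(u^0)\mid\theta\in\Theta_0,\ \|y_k-\theta(u_k)\|\le1\text{ for all trials so far}\}.$$
This set is compact and convex. The *baseline* is $z^0=(u^0,v^0)$, with $v^0$ selected from $\mathcal V$. If $\mathcal V$ is empty when a selection is due, the plant is not in $\Theta_0$, and the policy applies $u^0$ forever. For any true plant in $\Theta$,
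$$v^0\in\mathcal Y\ominus s\mathcal B,\qquad\|r(z^0)\|\le2,\tag{3}$$
since both $v^0$ and $\theta(u^0)$ are within $1$ of $y_1$.

A *probe* of $z\in\mathcal Z$ has parameters $h\ge1$ and $\xi,\bar\tau\in(0,1]$ with
$$h+2+\xi(h+3)\le(1-\bar\tau)s+\bar\tau\sigma.\tag{4}$$
It runs upward through the amplitudes $\tau=\bar\tau(1+\xi)^{-i}$, $i\ge0$, starting from the largest one that is at most $\xi/\kappa$. At each amplitude it applies the input of
$$z_\tau=(u_\tau,v_\tau)=(1-\tau)z^0+\tau z$$
and measures $y$. If $\|y-v_\tau\|\ge h$, the probe *stops* and returns $\mu=(y-v_\tau)/\tau$. If this never happens, it *passes* and returns $\mu=0$.

### C. The Euclidean policy

Probing turns additive noise into a relative error of about $1/h$. We handle this error by fractional integration along the iteration axis. For $\gamma\in(0,1)$, let
$$a_j^\gamma=\prod_{i=1}^j\Big(1-\frac{1-\gamma}{i}\Big),\qquad A_j^\gamma=\sum_{i=0}^ja_i^\gamma=\prod_{i=1}^j\Big(1+\frac\gamma i\Big).$$
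The $a_j^\gamma$ are the Taylor coefficients of $(1-x)^{-\gamma}$. The inequalities $1+x\le\exp x$ and $1+\gamma/i\ge(1+1/i)^\gamma$ give
$$0<a_j^\gamma\le(j+1)^{\gamma-1},\qquad(j+1)^\gamma\le A_j^\gamma\le\exp(\gamma)(j+1)^\gamma.\tag{5}$$

**Algorithm 1 (fractional loop).** The data are an order $\gamma$, a length $T$, probe parameters $(h,\xi,\bar\tau)$, and a procedure $\mathcal Q$ that maps directions to plans. Put $\eta=(1+\xi)/h$. For $t=0,\dots,T-1$:

1. Set $e_t=\sum_{i<t}a^\gamma_{t-i}\hat x_i$ and $z_t=\mathcal Q(e_t)$.
2. Probe $\bar z_t=\sum_{i\le t}a^\gamma_{t-i}z_i/A^\gamma_t$ and call the result $\mu_t$.
3. Set $\hat x_t=(1-\eta^2)A_t^\gamma\mu_t$.

The policy nests two such loops. The inner one works near the baseline, where the margin is almost $s$. The outer one closes the remaining gap to $\sigma$. Both use $\xi=1/\ln\kappa$, and primes denote outer quantities.

| | Inner loop | Outer loop |
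|---|---|---|
| Threshold | $h=s-2-3\xi s$ | $h'=(\sigma-1)/2$ |
| Largest amplitude | $\xi$ | $1$ |
| Order | $\cos\pi\gamma=\eta+\xi$ | $\cos\pi\gamma'=(1+1/h')/2$ |
| Length | $T=\lceil\kappa^{1/\gamma}\rceil$ | $T'=\lceil\xi^{-3/\gamma'}\rceil$ |

Put $g'=\cos\pi\gamma'-\eta'$ and $\beta=g'\xi(1-2\gamma)/6$. For large $\kappa$, both loops satisfy (4). Moreover, $\gamma$, $1-2\gamma$, $g'$ and $h'-1-\xi$ are then bounded below by positive constants that depend only on $s$ and $\sigma$.

**Algorithm 2 (Euclidean policy).** Given $f\in\mathbb R^m$, let $\mathcal I(f)$ run the inner loop with $\mathcal Q(e)=\mathcal P(T^{-2\gamma}e+\beta f)$ and return $T^{-1}\sum_tz_t$.

1. Apply $u^0$ and select $v^0\in\mathcal V$.
2. Run the outer loop with $\mathcal Q=\mathcal I$. As soon as an outer probe passes, repeat its last input forever.
3. If none passes, replace $v^0$ by its projection onto $\mathcal V$ and return to step 2.

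### D. The maximum norm policy

We use the exponential weights rule on the $2m$ signed coordinate vectors [13, Theorem 2.2]. For any $g_1,\dots,g_K\in\mathcal B$, it chooses $e_k$ from $g_1,\dots,g_{k-1}$ so that $\|e_k\|_1\le1$ and
$$\sum_k\langle e_k,g_k\rangle\ge\Big\|\sum_kg_k\Big\|_\infty-\sqrt{2K\ln2m}.\tag{6}$$

Let $\sigma>12$ and $\lambda=7/(\sigma-5)<1$. Choose $h<\sigma-2$ close enough to $\sigma-2$ that $\epsilon_0=\lambda(1-3/h)-6/h>0$. Take $\bar\tau=1$, choose $\xi$ to satisfy (4), and put
$$K=\lceil2\ln(2m)/\epsilon_0^2\rceil,\qquad L_+=\lceil\ln\kappa/\ln(1/\lambda)\rceil .$$

**Algorithm 3 (maximum norm policy).** Let $\mathcal P_0=\mathcal P$. To evaluate $\mathcal P_{\ell+1}(f)$, do the following for $k=1,\dots,K$: take $e_k$ from (6), probe $z_k=\mathcal P_\ell((f+e_k)/\lambda)$ to obtain $\mu_k$, and set $g_k=\mu_k/\|\mu_k\|$. Return the average of the $z_k$ with weights proportional to $1/\|\mu_k\|$.

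The policy applies $u^0$, selects $v^0$, evaluates $\mathcal P_{L_+}(0)$ and probes the result. As soon as any probe passes, it repeats that probe's last input forever. If none passes, it applies $u^0$ forever.

## IV. Analysis

Assumption 1 holds throughout this section. We start with the two building blocks.

**Lemma 1.** For every $e$, problem (2) is feasible, $\mathcal P(e)\in\mathcal Z_V$, and $\langle e,r_\theta(\mathcal P(e))\rangle\le0$ for all $\theta\in\Theta_0$.

*Proof.* For $\theta\in\Theta_0$, a minimizer $u$ in (1) gives a plan $(u,\theta(u))\in\mathcal Z_V$ with zero residual. The function $\langle e,r_\theta(z)\rangle$ is affine in each argument, so the minimax theorem gives
$$\min_{z\in\mathcal Z_V}\max_{\theta\in\Theta_0}\langle e,r_\theta(z)\rangle=\max_{\theta\in\Theta_0}\min_{z\in\mathcal Z_V}\langle e,r_\theta(z)\rangle\le0 .$$
Hence (2) has a feasible point of cost at most $V$. Its constraints extend from the vertices to $\Theta_0$. ∎

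**Lemma 2.** Let $\theta\in\Theta$ and $b=\|r(z^0)\|$. A probe of $z\in\mathcal Z$ uses $O(\xi^{-1}\ln(\kappa/\xi))$ trials, and all their outputs lie in $\mathcal Y$. If it stops, then
$$\|\mu\|\ge h,\qquad\|\mu-r(z)\|\le\frac{1+b}{h}\|\mu\| .$$
If it passes, then $\bar\tau\|r(z)\|\le h+1+(1-\bar\tau)b$.

*Proof.* We claim that $\|r(z_\tau)\|\le h+1+\xi(h+3)$ at every amplitude used. At the first one, (3) gives the smaller bound $2+\xi$. If the probe continues past $\tau$, then $\|r(z_\tau)\|\le h+1$. The claim at the next amplitude follows from
$$r(z_{(1+\xi)\tau})=(1+\xi)r(z_\tau)-\xi r(z^0).$$
By convexity, $\mathcal Y$ contains the ball of radius $(1-\tau)s+\tau\sigma$ about $v_\tau$. This radius is nonincreasing in $\tau$, so (4) gives $y\in\mathcal Y$. The remaining estimates follow from $y-v_\tau=\tau r(z)+(1-\tau)r(z^0)+d$. ∎

Every plan formed by the policies is a convex combination of solutions of (2), and so lies in $\mathcal Z_V$. If a probe with $\bar\tau=1$ passes, then $\|r(z)\|\le h+1\le\sigma-1$. Repeating that input is therefore safe, and the policy has settled. Thus both policies are safe, and it remains to show that such a probe passes soon.

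The next lemma is the main estimate. Two integrators of order $\gamma$ in series have phase lag at most $\pi\gamma$, and this lets them tolerate any relative error below $\cos\pi\gamma$.

**Lemma 3.** Let the norm be Euclidean, let $\gamma\in(0,\frac12)$ and $\eta,b\ge0$, and suppose $g=\cos\pi\gamma-\eta>0$. For $0\le t<T$, let
$$x_t=\sum_{i\le t}a^\gamma_{t-i}r_i,\qquad\|\hat x_t-x_t\|\le\eta\|x_t\|+b,\qquad e_t=\sum_{i<t}a^\gamma_{t-i}\hat x_i .$$
Then, with sums over $0\le t<T$,
$$\sum\langle e_t,r_t\rangle\ge\frac g2\sum\|x_t\|^2-\frac3g\Big(Tb^2+\sum\|r_t\|^2\Big),\tag{7}$$
$$\sum\|x_t\|^2\ge(1-2\gamma)T^{2\gamma-1}\Big\|\sum r_t\Big\|^2.\tag{8}$$

*Proof.* Extend $r$ by zero to $\mathbb Z$, define $x$ on $\mathbb Z$ by the same formula, and put $x^\flat_i=\sum_{t\ge i}a^\gamma_{t-i}r_t$. By (5), both $x$ and $x^\flat$ are square summable.

Let $\tilde r$ be the Fourier transform of $r$ and let $\Phi(\omega)=(1-\exp(\mathrm i\omega))^{-\gamma}$. The transforms of $x$ and $x^\flat$ are $\Phi\tilde r$ and $\overline\Phi\tilde r$, so the two sequences have the same $\ell^2$ norm $X$. Since $|\arg\Phi|\le\pi\gamma/2$,
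$$\langle x,x^\flat\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{Re}(\Phi^2)\|\tilde r\|^2\,d\omega\ge\cos(\pi\gamma)X^2 .$$
Only indices $0\le t<T$ contribute to this inner product, because $x_t=0$ for $t<0$ and $x^\flat_t=0$ for $t\ge T$.

Put $E=b\sqrt T$ and $F^2=\sum\|r_t\|^2$. On these indices, $\hat x-x$ has norm at most $\eta X+E$, and $\hat x$ has norm at most $2X+E$. Hence
$$\begin{aligned}\sum\langle e_t,r_t\rangle=\sum\langle\hat x_t,x_t^\flat-r_t\rangle&\ge gX^2-(E+2F)X-EF\\&\ge\frac g2X^2-\frac{(E+2F)^2}{2g}-EF .\end{aligned}$$
Now $(E+2F)^2\le5(E^2+F^2)$, $2EF\le E^2+F^2$ and $g\le1$ give (7).

The convolution of $a^\gamma$ with $a^{1-\gamma}$ is $(1,1,\dots)$, so $\sum r_t=\sum a^{1-\gamma}_{T-1-t}x_t$. By (5), $\sum_{j<T}(a_j^{1-\gamma})^2\le T^{1-2\gamma}/(1-2\gamma)$. The Cauchy–Schwarz inequality gives (8). ∎

**Theorem 1.** Let Assumption 1 hold in the Euclidean norm and let $3<\sigma\le s$. There are $C$ and $\kappa_0$, depending only on $s$ and $\sigma$, such that for $\kappa\ge\kappa_0$ Algorithm 2 is safe and settles within $\kappa^{p(s)}(\ln\kappa)^C$ trials.

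*Proof.* Let $\theta\in\Theta_0$. We first show that if $\|r(z^0)\|\le\xi$, then some probe of the outer loop passes.

In either loop, write $r_t=r(z_t)$, so that $x_t=A_t^\gamma r(\bar z_t)$. If a probe stops, Lemma 2 gives $\|\mu_t-r(\bar z_t)\|\le\eta\|\mu_t\|$. The identity
$$\|(1-\eta^2)\mu-r\|^2-\eta^2\|r\|^2=(1-\eta^2)\big(\|\mu-r\|^2-\eta^2\|\mu\|^2\big)$$
then gives $\|\hat x_t-x_t\|\le\eta\|x_t\|$.

*Inner loop.* If an inner probe passes, then $\hat x_t=0$, and $\|x_t\|\le2T^\gamma s/\xi$ by Lemma 2 and (5). So Lemma 3 applies with $g=\xi$ and $b=2T^\gamma s/\xi$. Also $\|r_t\|\le\kappa\le T^\gamma$. Let $\bar r$ be the residual of $\mathcal I(f)$. Dividing (7) by $T^{1+2\gamma}$ and using (8),
$$\frac1T\sum\langle T^{-2\gamma}e_t,r_t\rangle\ge\frac{\xi(1-2\gamma)}2\|\bar r\|^2-\frac{15s^2}{\xi^3}.$$
By Lemma 1, the left side is at most $-\beta\langle f,\bar r\rangle$. The choice of $\beta$ therefore gives, for every $f$,
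$$\langle f,\bar r\rangle+\frac3{g'}\|\bar r\|^2\le\frac{15s^2}{\beta\xi^3}.\tag{9}$$

*Outer loop.* Suppose that every outer probe stops. Apply (7) with $b=0$, and apply (9) with $f=e'_t$ for each $t$. This gives
$$\frac{g'}2\sum_{t<T'}\|x_t'\|^2\le\frac{15s^2T'}{\beta\xi^3}.$$
A stopped probe has $\|r(\bar z'_t)\|\ge(1-\eta')h'=h'-1-\xi$. By (5), $\|x'_t\|\ge(h'-1-\xi)(t+1)^{\gamma'}$. It follows that $(T')^{2\gamma'}=O(\xi^{-4})$. For large $\kappa$ this contradicts $(T')^{2\gamma'}\ge\xi^{-6}$.

*Restarts.* The argument above applies to every plant in $\Theta_0$ that is consistent with the data, since the same run could have occurred on it. So if step 3 is reached, then $\operatorname{dist}(v^0,\mathcal V)>\xi$. Since $\theta(u^0)\in\mathcal V$, the projection reduces $\|v^0-\theta(u^0)\|^2$ by at least $\xi^2$. By (3), there are at most $4/\xi^2$ restarts.

The total number of trials is $O(\xi^{-3}T'T\ln(\kappa/\xi))$. Finally, $1/\gamma=p(s)+O(\xi)$ and $\xi\ln\kappa=1$, so $T=O(\kappa^{p(s)})$. ∎

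**Theorem 2.** Let Assumption 1 hold in the maximum norm and let $12<\sigma\le s$. Algorithm 3 is safe and settles within $C(\ln2m)^{L_+}$ trials, where $C$ depends only on $\kappa$ and $\sigma$.

*Proof.* Let $\theta\in\Theta_0$ and suppose that no probe passes. We show by induction that the residual $r$ of $\mathcal P_\ell(f)$ satisfies
$$\langle f,r\rangle+\|r\|\le\lambda^\ell\kappa .$$
For $\ell=0$ this follows from Lemma 1. At the next level, with $r_k=r(z_k)$, the hypothesis gives
$$\langle f+e_k,r_k\rangle+\lambda\|r_k\|\le\lambda^{\ell+1}\kappa.\tag{10}$$
The weights are $\alpha_k=W/(K\|\mu_k\|)$, where $W$ is the harmonic mean of the $\|\mu_k\|$. Lemma 2 and (3) give $\sum\alpha_k\|\mu_k-r_k\|\le3W/h$. Together with (6), this yields
$$\sum\alpha_k\langle e_k,r_k\rangle\ge\Big\|\sum\alpha_kr_k\Big\|-\Big(\epsilon_0+\frac6h\Big)W,\qquad\lambda\sum\alpha_k\|r_k\|\ge\Big(\epsilon_0+\frac6h\Big)W .$$
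Averaging (10) completes the induction.

Thus $\mathcal P_{L_+}(0)$ has residual at most $1$. Its probe sees $\|y-v_\tau\|\le3<h$ and passes, a contradiction. There are $O(K^{L_+})$ probes in all. ∎

**Remark 1.** If violations are allowed, approachability [7], [8] applies directly. Apply the input of $z_t=\mathcal P(e_t)$ at full amplitude, and choose $e_t$ in the dual unit ball by a no-regret rule with gains $y_t-v_t$. Since $\langle e_t,y_t-v_t\rangle\le1$, the mean plan has residual at most $2$ plus the average regret. This settles in $O(\kappa^2)$ trials for the Euclidean norm and $O(\kappa^2\ln2m)$ for the maximum norm. Without noise the same scheme can be run safely, because an arbitrarily small amplitude then reveals $r(z_t)$ exactly.

## V. Worst-Case Examples

We now show that noise and constraint satisfaction together rule out the rates of Remark 1. One construction serves both norms.

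### A. A process that reveals itself slowly

Fix integers $T,q$, a number $\epsilon\in(0,\frac13)$, and put $R=\kappa/4$ and $\zeta=5\epsilon R$. Let $\varphi_1,\dots,\varphi_q\in\mathbb R^m$ be random vectors with finitely many outcomes. Give them fixed integer *release times* $1\le t_1\le\dots\le t_q$.

Call $\varphi_i$ *heavy* for $e$ if $|\langle e,\varphi_i\rangle|>\epsilon/q$. We require that, whenever $\|e\|_*\le1$,
$$\Pr(\varphi_i\text{ is heavy for }e\mid\varphi_1,\dots,\varphi_{i-1})\le\frac{\epsilon}{2qT}.\tag{11}$$
For $j\le T$, let $\psi_j\in\mathcal B$ be a linear combination of the $\varphi_i$ with $t_i\ge j$, whose coefficients have $\ell^1$ norm at most $q$. Put $\psi_j=0$ for $j>T$. With $\max\emptyset=0$, define
$$j_t(e)=1+\max\{t_i\mid t_i<t,\ \varphi_i\text{ is heavy for }e\},\qquad j(e)=j_\infty(e).$$
No vector appearing in $\psi_{j(e)}$ is heavy for $e$, so $|\langle e,\psi_{j(e)}\rangle|\le\epsilon$.

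Let $\mathcal E$ be a finite $\epsilon$-net of the dual unit sphere. For $e\in\mathcal E$, choose a unit vector $\hat e$ with $\langle e,\hat e\rangle=1$. The process is as follows.

- The input set $\mathcal U$ is the probability simplex on $\mathcal E\cup\{0\}$, and $u^0$ is the vertex $0$.
- The remaining data are $\mathcal Y=s\mathcal B$, $w=0$ and $J(u,y)=\frac12u(0)^2$.
- Column $0$ of $G$ is zero, and column $e$ is $G_e=R(\psi_{j(e)}-3\epsilon\hat e)$.
- The set $\Theta_0$ is the convex hull of the outcomes of $G$.

For an input $u_t$, put
$$c_t(j)=\sum_{e\in\mathcal E:\,j_t(e)=j}u_t(e),\qquad X_t=R\sum_{j\le t}c_t(j)\psi_j .$$

**Lemma 4.** (i) Assumption 1 holds for every polytope $\Theta\supseteq\Theta_0$ of matrices with column $0$ equal to zero and all columns in $2R\mathcal B$. Moreover $V=0$, so settling within $T$ trials requires $\sum_jc_T(j)=1$.

(ii) Feed any policy with reports $y_t$ that depend only on $c_t$ and on the $\varphi_i$ with $t_i\le t$. Then there is an outcome for which, for all $t\le T$, the set $\{e\mid j(e)\ne j_t(e)\}$ has $u_t$-weight at most $\epsilon$, and
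$$\|Gu_t-X_t\|\le\zeta.\tag{12}$$

*Proof.* (i) Assumption 1 is immediate from $4R=\kappa$. The inequalities $\|G_e\|\le2R$ and $\langle e,G_e\rangle\le-2\epsilon R$ hold for each outcome, hence on all of $\Theta_0$. So for any dual unit vector $e'$, the nearest $e\in\mathcal E$ satisfies $\langle e',G_e\rangle\le0$. By separation, $0\in\mathrm{co}\{G_e\mid e\in\mathcal E\}$ for every plant in $\Theta_0$. This gives $V=0$, and a settled input must have $u(0)=0$.

(ii) By induction, $u_t$ depends only on the $\varphi_i$ with $t_i<t$. If $j(e)\ne j_t(e)$, then some $\varphi_i$ with $t_i\ge t$ is heavy for $e$. By (11), the expected weight of these $e$, summed over $t\le T$, is at most $\epsilon/2$. Choose an outcome for which the sum is at most $\epsilon$. These $e$ contribute at most $2\epsilon R$ to $\|Gu_t-X_t\|$, and the terms $\hat e$ contribute at most $3\epsilon R$. ∎

Call the reports *consistent* with a plant if $\|y_t-\theta(u_t)\|\le1$ for each of them. If $y_1,\dots,y_{t-1}$ are consistent with $\theta\in\Theta$, a safe policy must choose $u_t$ with
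$$\|\theta(u_t)\|\le s-1.\tag{13}$$

### B. The Euclidean norm

**Theorem 3.** Let $3<\sigma\le s$. There is $c>0$, depending only on $s$, such that the following hold for all large $\kappa$ in the Euclidean norm.

(i) For some process satisfying Assumption 1, no safe policy settles within $c\kappa^{p(s)}$ trials.

(ii) For some such process with $\Theta_0=\Theta$, no safe policy settles within $c\kappa^{p(s+1)}$ trials.

*Proof.* Choose $\epsilon$ so that $\zeta=1/\kappa$. Let $\eta\in(0,1)$ be specified below, and put $\gamma=\arccos(\eta)/\pi$ and $\alpha=\frac12-\gamma$. Then $\eta=\sin\pi\alpha$.

*The vectors.* Work in the real Hilbert space of $L^2$ functions of $x$ on the unit circle that have real Fourier coefficients. For $1\le j\le T$, define
$$\psi_j=\frac{\cos\pi\alpha}{M}\,x^j(1-x)^{-\alpha},\qquad\chi_j=\frac1M\,x^j(1-\bar x)^{-\alpha},$$
where $M^2=\sum_i(a_i^\alpha)^2$. By (5), $M^2\le1/\gamma$. We have $\|\psi_j\|\le\|\chi_j\|=1$. The frequencies of $\psi_j$ are at least $j$ and those of $\chi_i$ are at most $i$. Thus $\chi_i\perp\psi_j$ for $i<j$.

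The quotient $\psi_j/\chi_j$ does not depend on $j$. Both it and $(1-\eta^2)\chi_j/\psi_j$ have modulus $\cos\pi\alpha$ and argument in $[-\pi\alpha,\pi\alpha]$. Any such number is within $\sin\pi\alpha$ of $1$. So for $\psi=\sum c(j)\psi_j$ and $\chi=\sum c(j)\chi_j$,
$$\|\psi-\chi\|\le\eta\|\chi\|,\qquad\|\psi-(1-\eta^2)\chi\|\le\eta\|\psi\|,\qquad\|\psi\|\le\|\chi\|.\tag{14}$$
If the $c(j)$ are nonnegative, the Fourier coefficients of $\psi$ at frequencies $1,\dots,2T$ sum to at least $M^{-1}\cos(\pi\alpha)A_T^\alpha\sum c(j)$. By (5) and Cauchy–Schwarz,
$$\|\psi\|\ge c_0T^{-\gamma}\sum_jc(j),\qquad c_0=\cos(\pi\alpha)\sqrt{\gamma/2}.\tag{15}$$

Take a subspace of dimension $q=2T$ containing all these functions. Choose an orthonormal basis whose first $t$ elements span $\chi_1,\dots,\chi_t$ for each $t\le T$. Identify this basis with distinct coordinate vectors $\varphi_1,\dots,\varphi_q$ of $\mathbb R^m$, drawn uniformly at random, and set $t_i=i$.

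A unit vector has at most $(q/\epsilon)^2$ coordinates larger than $\epsilon/q$ in absolute value, so (11) holds for large $m$. The vector $\psi_j$ involves only $\varphi_j,\dots,\varphi_q$, with coefficients of $\ell^1$ norm at most $\sqrt q$. The vector $\chi_j$ involves only $\varphi_1,\dots,\varphi_j$. Put $\chi_j=0$ for $j>T$.

*Case (i).* Let $\eta=(1-2\zeta)/(s-2+2\zeta)$, so that $\eta/(1+\eta)=(1-2\zeta)/(s-1)$. Let $H$ have column $0$ equal to zero and columns $H_e=(1+\eta)R\chi_{j(e)}$. Let $\Theta$ be the convex hull of all outcomes of $G$ and $H$.

Given a safe policy, report $y_t=R\sum_jc_t(j)\chi_j$ and fix the outcome from Lemma 4. The weight bound in that lemma gives
$$\|Hu_t-(1+\eta)y_t\|\le4\epsilon R\le\zeta .$$
Suppose the earlier reports are consistent with $H$. Then (13) gives $(1+\eta)\|y_t\|\le s-1+\zeta$, so $\eta\|y_t\|\le1-\zeta$. Therefore $\|y_t-Hu_t\|\le1$, and by induction these bounds hold for all $t\le T$. By (12) and (14), also $\|y_t-Gu_t\|\le1$ and $\|X_t\|\le\|y_t\|\le s$.

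*Case (ii).* Let $\eta=(1-2\zeta)/(s-1)$ and $\Theta=\Theta_0$. Report $y_t=(1-\eta^2)R\sum_jc_t(j)\chi_j$ and fix the outcome from Lemma 4. If the earlier reports are consistent with $G$, then (12) and (13) give $\|X_t\|\le s-1+\zeta$. By (14),
$$\|y_t-Gu_t\|\le\eta\|X_t\|+\zeta\le1,$$
and the induction continues.

*Conclusion.* In both cases the reports are an admissible run of $G\in\Theta_0$ with $\|X_T\|\le s$. If the policy settles within $T$ trials, Lemma 4 and (15) give
$$T\ge\Big(\frac{c_0\kappa}{4s}\Big)^{1/\gamma}.$$
Here $1/\gamma$ equals $p(s)-O(1/\kappa)$ in case (i) and $p(s+1)-O(1/\kappa)$ in case (ii), and $c_0$ is bounded away from zero. Taking $T$ to be the largest integer below this bound proves the theorem. ∎

### C. The maximum norm

**Theorem 4.** Let $3<\sigma\le s$, $\kappa\ge8s$ and $L_-=\lfloor\ln(\kappa/8)/\ln s\rfloor$. There is $c>0$, depending only on $\kappa$ and $s$, with the following property. For all large $m$, some process with $m$ outputs and $\Theta_0=\Theta$ satisfies Assumption 1 in the maximum norm and admits no safe policy that settles within $c(\ln m/\ln\ln m)^{L_-}$ trials.

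*Proof.* Write $L=L_-$, take $K\ge2$ and $T=K^L$, and choose $\epsilon$ so that $\zeta=1/(s+1)$. For $0\le\ell\le L$, cut $\{1,\dots,T\}$ into consecutive *$\ell$-blocks* of length $K^\ell$.

*The vectors.* For $0\le\ell<L$, give each $(\ell+1)$-block its own $D^K$ output coordinates, labelled by the words of length $K$ over $D$ letters. Draw one word for each such block, uniformly and independently. To its $k$-th $\ell$-block $I$, assign the indicator $\varphi_I$ of the words that share their first $k$ letters with the drawn word. The release time of $\varphi_I$ is $\max I$.

There are $q\le2T$ such vectors, which we order by release time. Given its predecessors, each is uniform among $D$ indicators with disjoint supports. If $\|e\|_1\le1$, at most $q/\epsilon$ of these are heavy for $e$. So (11) holds with $D=\lceil2q^2T/\epsilon^2\rceil$.

Let $I_\ell(j)$ be the $\ell$-block containing $j$, and put $\psi_j=\sum_{\ell<L}s^{-\ell}\varphi_{I_\ell(j)}$. Its terms have disjoint supports, so $\|\psi_j\|=1$. Evaluating $X_t$ at the drawn words gives
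$$\|X_t\|=R\max_{0\le\ell<L}\ \max_{(\ell+1)\text{-blocks }I}\ s^{-\ell}\sum_{j\in I}c_t(j).\tag{16}$$

*The reports.* Let $y_t$ be $X_t$ with all terms of release time greater than $t$ deleted. Since $c_t(j)=0$ for $j>t$, only the blocks $I_\ell(t)$ with $\ell\ge1$ are affected. The deleted terms have disjoint supports, and by (16) each has norm at most $\|X_t\|/s$.

Given a safe policy, fix the outcome from Lemma 4. If the earlier reports are consistent with $G$, then (12) and (13) give
$$\|y_t-Gu_t\|\le\frac{s-1+\zeta}{s}+\zeta=1 .$$
So the run is admissible and $\|X_T\|\le s$. Taking $\ell=L-1$ in (16) gives $\sum_jc_T(j)\le s^L/R\le\frac12$. The policy has therefore not settled.

The construction uses at most $TD^K=\exp(O(K\ln K))$ outputs. For a given large $m$, take $K$ to be a small multiple of $\ln m/\ln\ln m$, and pad the $\varphi_I$ with zeros. ∎

**Remark 2.** The exponent in Theorems 1 and 3(i) depends on the initial margin $s$ but not on the final back-off $\sigma$. It equals $3$ at $s=4$, is about $2.14$ at $s=12$, and diverges as $s\downarrow3$. For $\Theta_0=\Theta$ we have not determined it exactly. It exceeds $2$, and both of our bounds on it are $2+4/(\pi s)+O(s^{-2})$.

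**Remark 3.** The examples have exponentially many inputs and no time-invariant structure. They limit guarantees that are uniform in the input dimension, and do not exclude faster learning on small or specially structured processes.

## VI. Conclusions

For affine processes with polytopic uncertainty and an initial margin above three noise radii in the Euclidean norm, ILC can safely reach the max-min cost, with back-off and tolerance on the scale of the noise, in a dimension-free number of trials. Satisfying the constraints along the way turns additive noise into relative error. This raises the exponent of the mismatch from $2$ to $\pi/\arccos(1/(s-2))$ when constraints may be required for more plants than performance. In the maximum norm it raises the power of $\ln m$ instead. The exact Euclidean exponent for $\Theta_0=\Theta$ and the exact power for the maximum norm remain open.
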